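# A Computational and Statistical Analysis for the Max-Pooling Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max-pooling model of image classification, the probability that an image is positive is the maximum of an unknown function over its patches. Convolutional networks attain rates in this model whose exponent does not depend on the image size. However, the known estimators either solve a non-convex problem globally or have super-polynomial width. Here we attain the minimax classification rate, up to a logarithmic factor, in polynomial time. For a $p$-smooth function of $d$-dimensional patches, one pass of a multiplicative update on a network of polynomial width gives excess risk $O((\log n/n)^{p/(2p+d)})$, for every distribution of images. We also prove that efficient statistical query algorithms cannot improve this exponent, even for squared error or under a margin condition, where faster rates are statistically possible.

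## 1 Introduction

A convolutional neural network (CNN) often scores all patches of an image with one detector and keeps the largest score. Kohler, Krzyżak and Walter (2022) formalized this as the *max-pooling model*: the probability that an image is positive is the maximum, over its patches, of an unknown function $f$. They proved that CNN classifiers avoid the curse of image dimension in this model. Their estimator is a global minimizer of a non-convex least squares problem, and the later guarantee for stochastic gradient descent (Kohler, Krzyżak and Sänger, 2024) uses super-polynomially many parallel networks. This leaves a basic question:

*Can the optimal rate in the max-pooling model be attained in polynomial time?*

There are two obstacles. First, a label does not reveal which patch is responsible for it, and since patches may be arbitrarily dependent, the other patches cannot be averaged out. Second, a nonparametric $f$ has a growing number of local pieces, and the maximum couples all of them.

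We show that the answer depends on the loss. Let $f$ be $p$-smooth on $d$-dimensional patches, with $p$ and $d$ fixed, and let $n$ be the sample size. Our contributions are:

1. **Optimal Classification Rate in Polynomial Time:** We train a CNN of polynomial width in one pass. Its $L_1$ error and excess classification risk are $O((\log n/n)^{p/(2p+d)})$ for every image size and every distribution of images. The exponent is minimax optimal for all $p>0$.

2. **Learning a Maximum of Unknown Channels:** Suppose that the regression function is the maximum of $K$ unknown members of a list of $N$ functions. The same algorithm learns it with $L_1$ error $O(\sqrt{K\log(Nn)/n})$, in time nearly linear in $N$ per example.

3. **A Computational Gap for Faster Rates:** The minimax squared error is of order $n^{-2p/(2p+d)}$. We prove that the optimal exponent for polynomially many statistical queries is exactly half as large. For these algorithms, a margin condition does not improve the classification exponent either.

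To our knowledge, this is the first polynomial-time classifier with the optimal exponent in the max-pooling model, and the first computational lower bound for that model.

## 2 Related Work

Kohler, Krzyżak and Walter (2022) take $f$ to be a hierarchical composition of $p$-smooth functions of four variables. For least squares over CNNs they obtain excess risk $n^{-p/(2p+4)}$, up to logarithms. Empirical risk minimization was also analyzed with the cross-entropy loss (Kohler and Langer, 2020), local pooling (Walter, 2021) and rotations (Kohler and Walter, 2022). Kohler, Krzyżak and Walter (2024) analyze gradient descent at polynomial width, but in an *average*-pooling model with $p\in[1/2,1]$.

When $f$ is piecewise constant, the max-pooling model is a probabilistic decision list with decreasing probabilities. Kearns and Schapire (1994) learn such lists in polynomial time. Their analysis does not give the optimal rate, and piecewise constant approximation cannot exploit smoothness $p>1$. Maxima of binary functions are studied by Littlestone (1988) and Sabato and Tishby (2012). Noisy maxima of linear functions have been recovered for Gaussian inputs (Gaitonde and Mossel, 2024; Zhou, 2026). We make no assumption on the input distribution.

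Our proofs use several known techniques. The initialization step is a "lucky filter" argument, with a separate channel for each pattern, as in Brutzkus and Globerson (2021). The update and its logarithmic potential have the form of the Prod algorithm (Cesa-Bianchi et al., 2007). Our channels act as specialists (Freund et al., 1997) whose advice depends on the learner's own prediction (Chernov et al., 2010). The lower bound follows the method of Feldman et al. (2018) for planted constraint satisfaction. Diakonikolas et al. (2023) prove a related gap for halfspaces with label noise.

## 3 Preliminaries

**Data Generating Distribution:** An image $x$ is a matrix with entries in $[0,1]$. Its patches $x[1],\dots,x[M]\in[0,1]^d$ are its $\kappa\times\kappa$ windows, where $d=\kappa^2$. We observe $n\ge2$ IID copies of a pair $(X,Y)$ with $Y\in\{0,1\}$, and assume that
$$\eta(x):=\mathbb P(Y=1\mid X=x)=\max_{u\le M}f(x[u]).\tag{1}$$
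The function $f:[0,1]^d\to[0,1]$ is $(p,C)$-smooth. That is, for $q=\lceil p\rceil-1$, it is $q$ times continuously differentiable and its derivatives of order $q$ are $(p-q)$-Hölder with constant $C$. The distribution of $X$ is arbitrary, and norms of functions of $x$ refer to it.

For a predictor $g$ with values in $[0,1]$, the excess risk of the classifier $1[g>1/2]$ is
$$\mathcal R(g)=\mathbb E\Big[\,|2\eta(X)-1|\cdot 1\big\{1[g(X)>\tfrac12]\ne1[\eta(X)>\tfrac12]\big\}\Big].$$
Wherever the two classifiers disagree, $|g-\eta|\ge|\eta-1/2|$. Hence
$$\mathcal R(g)\le2\|g-\eta\|_1,\qquad\text{and also}\qquad\|g-\eta\|_2^2\le\|g-\eta\|_1.\tag{2}$$

**CNN Architecture:** Fix an even integer $m\ge p$. Let $\Phi(z)\in[0,1]^L$ list the $L=\binom{d+m}{d}$ monomials of degree at most $m$ in a patch $z$. The network has $N$ channels. Channel $j$ applies a filter $v_j\in\mathbb R^L$ to these features, followed by max-pooling and clipping:
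$$h_j(x)=\operatorname{clip}_{[0,1]}\Big(\max_u\,v_j\cdot\Phi(x[u])\Big).$$
The output layer has weights $w\in(0,\infty)^N$ and computes
$$g_w(x)=\min\Big\{\gamma\ge0:\ \sum_{j=1}^Nw_j\,(h_j(x)-\gamma)_+\le1\Big\}\in[0,1].\tag{3}$$
This is a weighted version of the sparsemax threshold (Martins and Astudillo, 2016), and it can be computed by sorting. For $J\subseteq[N]$ we write $h_J=\max_{j\in J}h_j$.

**CNN Training Algorithm:** The filters are random and stay fixed. Only the output layer is trained.

> **Algorithm 1**
> 1. Draw $v_1,\dots,v_N$ independently and uniformly from $[-n^m,n^m]^L$. Set $w_{1,j}=1/N$.
> 2. For $t=1,\dots,n$, compute $g_t=g_{w_t}(X_t)$ and $b_{t,j}=(h_j(X_t)-g_t)_+$, and set
> $$w_{t+1,j}=w_{t,j}\Big(1+\tfrac12(Y_t-g_t)\,b_{t,j}\Big).$$
> 3. Return $\hat g=g_{w_t}$ for a uniformly random $t\in[n]$.

The algorithm uses $O(nN(ML+\log N))$ arithmetic operations.

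**Remark 3.1.** Where $g_w$ is positive and differentiable in $w$, we have $\partial g_w/\partial w_j=(h_j-g_w)_+/\sum_{i:h_i>g_w}w_i$. Thus Step 2 is a normalized stochastic gradient step on the squared loss, preconditioned by $\operatorname{diag}(w)$.

## 4 Metric Entropy Bounds

We first recall what is possible with unlimited computation. These facts serve as benchmarks and are not used in our proofs.

The map $f\mapsto\eta$ is $1$-Lipschitz in the supremum norm. For every image size, the class (1) therefore has $\epsilon$-entropy $O(\epsilon^{-d/p})$ (Kolmogorov and Tikhomirov, 1959). Estimators based on an $\epsilon$-net then attain
$$\mathbb E\|\hat g-\eta\|_2^2=O\big(n^{-2p/(2p+d)}\big)\tag{4}$$
(Yang and Barron, 1999), and hence excess risk $O(n^{-p/(2p+d)})$. Neither rate can be improved, even when the image is a single patch (Yang and Barron, 1999; Yang, 1999).

Suppose in addition that the margin condition
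$$\mathbb P\big(|\eta(X)-\tfrac12|\le\gamma\big)\le C_0\gamma^\beta\quad\text{for all }\gamma>0\tag{5}$$
holds. Then searching over a net gives (Audibert and Tsybakov, 2007, Section 4)
$$\mathbb E\,\mathcal R(\hat g)=O\big(n^{-(1+\beta)p/((2+\beta)p+d)}\big).\tag{6}$$
All of these nets have size exponential in a power of $n$.

## 5 Generalization Analysis of the Multiplicative Update

We now show that Algorithm 1 attains the optimal classification exponent.

**Theorem 5.1.** *Assume (1), and run Algorithm 1 with $N\ge n(Ln^{m+1})^L$. Then*
$$\mathbb E\|\hat g-\eta\|_1\le c\Big(\frac{\log N}{n}\Big)^{p/(2p+d)},$$
*where $c$ depends only on $p,C,d,m$.*

*More generally, let $d_0\ge1$. Suppose that the patches lie almost surely in a set which, for every $\rho\in(0,1]$, is covered by at most $A\rho^{-d_0}$ balls of radius $\rho$ centered in $[0,1]^d$. Then the bound holds with exponent $p/(2p+d_0)$, and $c$ depends also on $A$ and $d_0$.*

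By (2), the excess risk and the squared error are bounded at the same rate. With the smallest permitted $N$, the running time is polynomial in $n$ and linear in the number of patches.

We make two remarks before the proof. First, the algorithm needs only the upper bound $m$ on the smoothness, and adapts to $p$, $C$ and $d_0$. Second, the degree of the polynomial running time grows with $m$ and $d$. Remark 5.6 gives a much smaller network for $p\le1$.

*Proof of Theorem 5.1.* The proof has three parts. In the first, we show that a small set of lucky channels lies below $\eta$, and that their maximum is close to $\eta$. In the second, we show that a lucky channel gains weight whenever it exceeds the prediction. The total weight grows at most linearly, so the network rarely underestimates $\eta$ by much. The total weight also stays positive, which bounds the average signed error. In the third part, we combine these two one-sided bounds.

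**Part 1: Properties of the Initialization:**

**Lemma 5.2.** *There are $C_1,n_0$, depending only on $p,C,d,m$, with the following property. Let $n\ge n_0$, let $\rho\in[1/n,1]$ satisfy $\rho^p\ge1/n$, and fix $K$ points of $[0,1]^d$. With probability at least $1-Ke^{-n}$ there is a set $J$ with $|J|\le K$ such that:*

1. *$h_j\le\eta$ for all $j\in J$.*
2. *$h_J(x)\ge\eta(x)-5C_1\rho^p$ whenever each patch of $x$ is within distance $\rho$ of one of the $K$ points.*

The proof approximates $f$ from below by a maximum of $K$ polynomials. Each has a constant number of coefficients, so a random filter is close to it with inverse polynomial probability. The details are in Appendix A.

**Part 2: Output Layer Dynamics:**

From here on we condition on the filters. We use only that the $h_j$ are fixed functions with values in $[0,1]$. Each update multiplies a weight by a number in $[1/2,3/2]$, so the weights remain positive.

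**Lemma 5.3.** *For every sample, $\sum_jw_{n+1,j}\le n$ and $\sum_{t=1}^n(g_t-Y_t)\le2$.*

*Proof.* Let $W_t=\sum_jw_{t,j}$. Then
$$W_{t+1}-W_t=\tfrac12(Y_t-g_t)\sum_jw_{t,j}b_{t,j}.$$
If $g_t>0$, the last sum equals $1$, by (3) and continuity. If $g_t=0$, it is at most $1$ and $Y_t-g_t\ge0$. In both cases $W_{t+1}-W_t\le\frac12(Y_t-g_t)$. Therefore
$$0<W_{n+1}\le1+\tfrac12\sum_t(Y_t-g_t)\le1+\tfrac n2\le n,$$
which gives both claims. ∎

**Lemma 5.4.** *If $h_j\le\eta$, then $\sum_{t=1}^n\mathbb E\,b_{t,j}^2\le4\log(Nn)$.*

*Proof.* Whenever $b_{t,j}>0$, we have $\eta(X_t)-g_t\ge b_{t,j}$. Condition on $X_t$ and on the earlier examples. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the conditional expectation of $\log(w_{t+1,j}/w_{t,j})$ is at least
$$\tfrac12(\eta(X_t)-g_t)\,b_{t,j}-\tfrac14b_{t,j}^2\ \ge\ \tfrac14b_{t,j}^2.$$
Take expectations and sum over $t$. By Lemma 5.3, $w_{n+1,j}/w_{1,j}\le Nn$. ∎

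**Part 3: Bounding the Error:**

**Proposition 5.5.** *Run Algorithm 1 with arbitrary $[0,1]$-valued channels and an arbitrary regression function $\eta$. If $J\neq\emptyset$ and $h_j\le\eta$ for all $j\in J$, then*
$$\mathbb E\|\hat g-\eta\|_1\le2\|\eta-h_J\|_1+4\sqrt{\frac{|J|\log(Nn)}{n}}+\frac2n.$$

*Proof.* For any $g$ we have, pointwise,
$$|g-\eta|=(g-\eta)+2(\eta-g)_+\le(g-\eta)+2(\eta-h_J)+2(h_J-g)_+.\tag{7}$$
The example $(X_t,Y_t)$ is independent of $w_t$. For a fresh image $X$, Lemma 5.3 thus gives
$$\mathbb E[\hat g(X)-\eta(X)]=\frac1n\sum_t\mathbb E[g_t-Y_t]\le\frac2n.$$
Similarly, Lemma 5.4 gives
$$\mathbb E\,(h_J(X)-\hat g(X))_+^2\le\frac1n\sum_t\sum_{j\in J}\mathbb E\,b_{t,j}^2\le\frac{4|J|\log(Nn)}n.$$
Take expectations in (7) and apply the Cauchy–Schwarz inequality to its last term. ∎

It remains to choose $\rho$. We prove the general statement of the theorem, since the cube itself satisfies the covering assumption with $d_0=d$. By increasing $c$, we may assume that $n\ge n_0$ and $\log N\le n$. Set $\rho=(\log N/n)^{1/(2p+d_0)}$. Then $\rho\in[1/n,1]$ and $\rho^p\ge n^{-1/2}$.

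Apply Lemma 5.2 to the $K\le A\rho^{-d_0}\le An$ centers of a cover. Proposition 5.5 and $\log(Nn)\le2\log N$ yield
$$\mathbb E\|\hat g-\eta\|_1\le10C_1\rho^p+4\sqrt{2A}\,\rho^p+\frac2n+Ane^{-n}=O(\rho^p).\qquad∎$$

**Remark 5.6.** Suppose that $p\le1$ and that $p,C$ are known. Take $\rho=(\log n/n)^{1/(2p+d)}$. Use the patch detectors $z\mapsto\gamma-C\|z-\zeta\|^p$, with $\zeta$ in a $\rho$-net and $\gamma\in[0,1]$ a multiple of $\rho^p$. Rounding $f(\zeta)$ down gives a minorant of $f$ with error at most $(1+2C)\rho^p$ within distance $\rho$ of $\zeta$. Proposition 5.5 then gives error $O(\rho^p)$ with only $N=O(\rho^{-d-p})=O(n)$ channels.

## 6 Comparison with Exhaustive Search

Theorem 5.1 matches exhaustive search for classification, but it does not give the faster rates (4) and (6). We show that efficient statistical query algorithms cannot attain them.

Such an algorithm accesses the distribution through the oracle $\mathrm{VSTAT}(n)$ (Feldman et al., 2017), which models estimation from $n$ samples. A query is a function $\varphi(x,y)\in[0,1]$. If its mean is $\mu$, the oracle may return any number within
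$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\}$$
of $\mu$. Queries may be adaptive. The model includes gradient descent on any network whose bounded gradient coordinates are evaluated to this accuracy.

**Theorem 6.1.** *Fix $p,C,\epsilon>0$, $\kappa\ge1$ and $\beta\ge0$. There are $\delta,C_0>0$ and a fixed image size such that the following holds for all large $n$. For every randomized algorithm making at most $\exp(n^\delta/2)$ queries to $\mathrm{VSTAT}(n)$, there are a distribution satisfying (1) and (5), and valid oracle answers, for which its output $g$ satisfies*
$$\mathbb E\|g-\eta\|_2^2\ge n^{-p/(2p+d)-\epsilon}\qquad\text{and}\qquad\mathbb E\,\mathcal R(g)\ge n^{-p/(2p+d)-\epsilon}.$$

The exponent is attained within the same model, as we prove in Appendix C.

**Proposition 6.2.** *In the setting of Proposition 5.5, an algorithm that does not know $J$ and makes $O(nN\log n)$ queries to $\mathrm{VSTAT}(n)$ finds $g$ with $\|g-\eta\|_1\le2\|\eta-h_J\|_1+O(\sqrt{|J|/n})$.*

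Together with Lemma 5.2, these results determine the best exponent that polynomially many queries can guarantee over all image sizes. It equals $p/(2p+d)$, both for squared error and for classification under (5).

*Proof of Theorem 6.1.* We construct $f$ at two scales. The coarse scale determines the Bayes classifier, which is negative only on a rare set of images. The fine scale is slightly too weak to be estimated. We weight the images so that the fine scale masks the effect of the rare images on the labels. The coarse scale is then visible only through high-order interactions between patches.

**Part 1: The Patch Function:**

Choose $\delta>0$ with $2\delta<d/(2p+d)$ and $2\delta(2+\beta)p/d<\epsilon$. Set
$$r=\lceil2/\delta\rceil,\qquad K_0=\lceil n^{2\delta}\rceil,\qquad K_1=\big\lceil n^{(1+2\delta)d/(2p+d)}/K_0\big\rceil,\qquad K=K_0K_1.$$
Thus $K\asymp n^{(1+2\delta)d/(2p+d)}$. Constants in this proof may depend on all the fixed parameters, but not on $n$.

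Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Let $\psi_Q$ be its rescaling to a cube $Q$. We use the following standard fact (Györfi et al., 2002, Section 3.2). For disjoint cubes of side $\ell$, any sum $\sum_Qa_Q\psi_Q$ with $|a_Q|\le c\ell^p$ is $(p,c\,C_\psi)$-smooth, where $C_\psi$ depends only on $\psi$ and $p$.

Place disjoint cubes $Q_{u,i}$ of side $\asymp K_0^{-1/d}$ in $[0,1/2]^d$, for $u\in[r]$ and $i\in[K_0]$. In the region where $\psi_{Q_{u,i}}=1$, place disjoint cubes $Q_{u,i,l}$ of side $\asymp K^{-1/d}$, for $l\in[K_1]$.

The hidden parameter $\theta$ consists of independent $\mathrm{Bernoulli}(3/4)$ bits: the coarse bits $s_{u,i}$ and the fine bits $s'_{u,i,l}$. Define
$$f=\tfrac12-a+2c_0\psi_{[1/2,1]^d}+2a\sum_{u,i}s_{u,i}\psi_{Q_{u,i}}+\alpha\sum_{u,i,l}s_{u,i}s'_{u,i,l}\psi_{Q_{u,i,l}},$$
where $a=c_1K_0^{-p/d}$ and $\alpha=c_1K^{-p/d}\le a$. For small enough constants $0<c_1\le c_0\le1/50$, the function $f$ is $(p,C)$-smooth and takes values in $[0.4,0.6]$.

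Identify $[K]$ with $[K_0]\times[K_1]$. For $x=(x_1,\dots,x_r)\in[K]^r$, form an image by writing the centers of $Q_{1,x_1},\dots,Q_{r,x_r}$ as $\kappa\times\kappa$ blocks side by side, with a column of zeros between consecutive blocks. We also call this image $x$. Every window other than these blocks contains a zero, so $f$ takes its minimum value $1/2-a$ there.

Let $x_*$ be the image of the same form whose blocks all equal the center of $[1/2,1]^d$. Then $\eta(x_*)\ge1/2+c_0$, and this value does not depend on $\theta$.

The *type* of block $u$, with $x_u=(i,l)$, is $\tau_u=(s_{u,i},s'_{u,i,l})$. We call $(1,1)$ the *top* type. For fixed $x$, the types are IID. Their law $\nu$ gives mass $9/16$ to the top type and at least $1/16$ to each type. With $\bar\eta=1/2+a+\alpha$, we have $\eta(x)=\bar\eta-\Delta(\tau)$, where
$$\Delta(\tau)=\begin{cases}0&\text{if some type is top},\\ \alpha&\text{if no type is top and some coarse bit is }1,\\ 2a+\alpha&\text{if all coarse bits are }0.\end{cases}$$

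**Part 2: The Distribution of Images:**

Let $Z(\tau)$ indicate that all $r$ fine bits are $0$. Let $T$ be the set of the three types other than top. For $\sigma\in T$, define a function of a single type by
$$e_\sigma(\cdot)=1[\,\cdot=\sigma]-\tfrac{16}9\nu(\sigma)\,1[\,\cdot=(1,1)].$$
It has mean zero under $\nu$ and takes values in $[-1,1]$. Define
$$D(\tau)=1+\sum_{\sigma\in T^r}\Big(\frac{\alpha Z(\sigma)}{\Delta(\sigma)}-1\Big)\prod_{u=1}^re_{\sigma_u}(\tau_u).\tag{8}$$

**Lemma 6.3.** *For all $\tau$, we have $0\le D(\tau)\le2$ and $D(\tau)\Delta(\tau)=\alpha Z(\tau)$.*

*Proof.* If $\tau\in T^r$, only $\sigma=\tau$ contributes to (8), so $D(\tau)=\alpha Z(\tau)/\Delta(\tau)\in[0,1]$. Otherwise $\tau$ has $k\ge1$ top entries, and $\Delta(\tau)=Z(\tau)=0$. The coefficients in (8) lie in $[-1,0]$, so
$$|D(\tau)-1|\le\prod_u\sum_{\sigma\in T}|e_\sigma(\tau_u)|=(7/9)^k<1.\qquad∎$$

Put $\omega=a^\beta/4$. Let $P_\theta$ give each $x\in[K]^r$ the mass $\omega K^{-r}D(\tau(x))$. These masses sum to at most $2\omega\le1/2$, and the remaining mass goes to $x_*$. Labels follow $\eta$.

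Condition (5) holds with $C_0=c_0^{-\beta}$. Indeed, its left side is $0$ for $\gamma<a$, is at most $2\omega\le\gamma^\beta$ for $a\le\gamma<c_0$, and is always at most $1$.

By Lemma 6.3, for $x\in[K]^r$,
$$P_\theta(x,1)=\omega K^{-r}(\bar\eta D-\alpha Z),\qquad P_\theta(x,0)=\omega K^{-r}\big((1-\bar\eta)D+\alpha Z\big).\tag{9}$$
The coarse bits enter (9) only through $D-1$, which is a sum of products of $r$ centered factors. The remaining dependence on $\theta$ carries the small factor $\alpha$. This leads to the next lemma, proved in Appendix B. Let $P_0=\mathbb E_\theta P_\theta$.

**Lemma 6.4.** *For all large $n$ and every fixed query $\varphi$, with probability at least $1-\exp(-n^\delta)$ over $\theta$, the number $\mathbb E_{P_0}\varphi$ is a valid answer of $\mathrm{VSTAT}(n)$ for $P_\theta$.*

**Part 3: The Error of the Algorithm:**

Let the oracle answer $\mathbb E_{P_0}\varphi$ whenever this is valid, and answer exactly otherwise. Fix the algorithm's random choices. When all answers come from $P_0$, its queries and its output $g_0$ do not depend on $\theta$. By Lemma 6.4 and a union bound, the actual output equals $g_0$ with probability at least $1-\exp(-n^\delta/2)$.

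Fix $x\in[K]^r$. If $g_0(x)>1/2$, the classifier is wrong when all types are $(0,0)$. In that event, $\eta(x)=1/2-a$ and $D\ge\alpha/(3a)$. If $g_0(x)\le1/2$, it is wrong when all types are $(1,0)$. In that event, $\eta(x)=1/2+a$ and $D=1$. Each event has probability at least $16^{-r}$. Summing over $x$,
$$\mathbb E_\theta\,\mathcal R(g_0)\ge\omega\cdot16^{-r}\cdot\frac{\alpha}{3a}\cdot2a=\Omega(a^\beta\alpha).$$
Since $\mathcal R\le1$, replacing $g_0$ by the actual output loses at most $\exp(-n^\delta/2)$. Averaging over the algorithm's random choices, we find a $\theta$ with $\mathbb E\,\mathcal R(g)=\Omega(a^\beta\alpha)$.

We have $|\eta-1/2|\ge a$ on the support of $P_\theta$, so $\|g-\eta\|_2^2\ge(a/2)\mathcal R(g)$. Both errors are therefore at least a constant times
$$a^{1+\beta}\alpha=\Omega\big(n^{-p/(2p+d)-2\delta(2+\beta)p/d}\big).$$
The theorem follows from the choice of $\delta$. ∎

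## 7 Discussion

We showed that the minimax classification exponent in the max-pooling model is attainable in polynomial time, with no assumption on the distribution of images. The usual route to this exponent first proves the squared error bound (4) and then takes a square root. Theorem 6.1 rules out that route for efficient statistical query algorithms. Our analysis bounds only the underestimation in $L_2$, and controls the overestimation through the mean.

Several questions remain. The first concerns hierarchical patch functions. With one level we have $d=4$, and we recover the exponent $p/(2p+4)$ of Kohler, Krzyżak and Walter (2022). With more levels, our bound depends on the patch dimension and does not exploit the composition. Second, we do not know whether end-to-end gradient descent on a standard CNN attains the rate of Theorem 5.1. Finally, our lower bound is restricted to statistical queries, and a reduction from a standard hardness assumption would extend it to all polynomial-time algorithms.

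## References

- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Brutzkus, A. and Globerson, A. (2021). An optimization and generalization analysis for max-pooling networks. *UAI*.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.
- Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoret. Comput. Sci.* 411.
- Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47.
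- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Gaitonde, J. and Mossel, E. (2024). Sample-efficient linear regression with self-selection bias. arXiv:2402.14229.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Kearns, M. and Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* 48.
- Kohler, M., Krzyżak, A. and Sänger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.
- Kohler, M., Krzyżak, A. and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. *Ann. Inst. Statist. Math.* 74. arXiv:2003.01526.
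- Kohler, M., Krzyżak, A. and Walter, B. (2024). Analysis of the rate of convergence of an over-parametrized convolutional neural network image classifier learned by gradient descent. arXiv:2405.07619.
- Kohler, M. and Langer, S. (2020). Statistical theory for image classification using deep convolutional neural networks with cross-entropy loss under the hierarchical max-pooling model. arXiv:2011.13602.
- Kohler, M. and Walter, B. (2022). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. arXiv:2205.05500.
- Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Mach. Learn.* 2.
- Martins, A. and Astudillo, R. (2016). From softmax to sparsemax. *ICML*.
- Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. *JMLR* 13.
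- Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233.
- Yang, Y. (1999). Minimax nonparametric classification, Part I. *IEEE Trans. Inform. Theory* 45.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Zhou, F. (2026). Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.

## A Proof of Lemma 5.2

Let $\zeta$ be one of the $K$ points, and let $T_\zeta$ be the Taylor polynomial of $f$ at $\zeta$ of degree $\lceil p\rceil-1$. By Taylor's theorem, there is $C_1=C_1(p,C,d)\ge1$ such that $|f(z)-T_\zeta(z)|\le C_1\|z-\zeta\|^p$ on the cube. In particular, $T_\zeta$ is bounded there by a constant. By equivalence of norms on polynomials, so are its coefficients.

Since $m$ is even,
$$U_\zeta(z)=T_\zeta(z)-C_1\rho^p\Big(2+\frac{\|z-\zeta\|^m}{\rho^m}\Big)$$
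is a polynomial of degree at most $m$. The inequality $t^p\le1+t^m$ for $t\ge0$ gives $f-U_\zeta\ge C_1\rho^p$ on the whole cube. Within distance $\rho$ of $\zeta$, we also have $f-U_\zeta\le4C_1\rho^p$. The coefficients of $U_\zeta$ are $O(\rho^{p-m})=O(n^{m-p})$, so their absolute values are at most $n^m-1$ for $n\ge n_0$.

Call a filter *lucky for $\zeta$* if each coordinate is within $1/(Ln)$ of the corresponding coefficient of $U_\zeta$. This has probability $(Ln^{m+1})^{-L}$. By the assumption on $N$, no filter is lucky for $\zeta$ with probability at most $e^{-n}$. Outside an event of probability at most $Ke^{-n}$, we can let $J$ contain one lucky filter for each point.

A lucky filter satisfies $|v_j\cdot\Phi-U_\zeta|\le1/n\le C_1\rho^p$. Hence $v_j\cdot\Phi\le f$ everywhere, and $v_j\cdot\Phi\ge f-5C_1\rho^p$ within distance $\rho$ of $\zeta$. The first inequality gives $h_j\le\eta$ after pooling and clipping. The second, applied to a patch that attains the maximum in (1), gives the lower bound on $h_J$. ∎

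## B Proof of Lemma 6.4

In this section, $\mathbb E_x$ is the uniform average over indices and $\|F\|=(\mathbb E_xF^2)^{1/2}$. We write $\|\cdot\|_\lambda$ for the $L_\lambda$ norm of a random variable. We begin with an auxiliary lemma.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_k$ be independent centered random vectors in $[-1,1]^K$, each consisting of $B$ independent blocks of $K/B$ coordinates. There is an absolute constant $c$ such that, for all $F:[K]^k\to\mathbb R$ and $\lambda\ge2$,*
$$\Big\|\mathbb E_x\Big[F(x)\prod_{u\le k}\xi_u(x_u)\Big]\Big\|_\lambda\le\big(c\sqrt{\lambda/B}\big)^k\|F\|.$$

*Proof.* For $k=1$, the variable is a sum of $B$ independent centered terms. By Cauchy–Schwarz, the square of the term of block $I$ is at most $\sum_{x\in I}F(x)^2/(KB)$. These bounds sum to $\|F\|^2/B$, and the claim follows by integrating Hoeffding's inequality.

For $k>1$, let $H(x_k)=\mathbb E_{x_1,\dots,x_{k-1}}[F\prod_{u<k}\xi_u(x_u)]$. Apply the case $k=1$ conditionally on $\xi_1,\dots,\xi_{k-1}$, and then Minkowski's inequality in $L_{\lambda/2}$. This bounds the left side by
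$$c\sqrt{\lambda/B}\,\big\|(\mathbb E_{x_k}H(x_k)^2)^{1/2}\big\|_\lambda\le c\sqrt{\lambda/B}\,\big(\mathbb E_{x_k}\|H(x_k)\|_\lambda^2\big)^{1/2}.$$
The induction hypothesis, applied for each $x_k$, completes the proof. ∎

Fix a query $\varphi$, with mean $\mu_\theta$ under $P_\theta$ and $\mu_0$ under $P_0$. Put $\bar\varphi=\varphi-\mu_0$ and $V=\mu_0(1-\mu_0)\ge\mathbb E_{P_0}\bar\varphi^2$. Let $\bar\varphi_*$ be the conditional mean of $\bar\varphi$ at $x_*$, which does not depend on $\theta$.

For each $x$ we have $\mathbb E_\theta D=1$ and $\mathbb E_\theta Z=4^{-r}$. By (9),
$$\mu_\theta-\mu_0=\omega\,\mathbb E_x[(D-1)F]+\omega\alpha\,\mathbb E_x[(Z-4^{-r})G],$$
where
$$F(x)=\bar\eta\,\bar\varphi(x,1)+(1-\bar\eta)\bar\varphi(x,0)-\bar\varphi_*,\qquad G(x)=\bar\varphi(x,0)-\bar\varphi(x,1).$$
Also by (9), $P_0(x,y)\ge\omega K^{-r}/4$ for $x\in[K]^r$, and $P_0(x_*)\ge1/2$. Thus $\omega\|\bar\varphi(\cdot,y)\|^2\le4V$ and $\bar\varphi_*^2\le2V$. Since $\omega\le1/4$, both $\omega\|F\|$ and $\omega\|G\|$ are at most $2\sqrt V$.

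Take $\lambda=n^\delta$. Each of the $3^r$ products in (8) satisfies the assumptions of Lemma B.1 with $k=r$ and $B=K_0$. Next,
$$Z-4^{-r}=\sum_{\emptyset\ne I\subseteq[r]}4^{|I|-r}\prod_{u\in I}\big(\tfrac34-s'_{u,x_u}\big).$$
To each of these products we apply Lemma B.1 with $B=K$, after averaging $G$ over the coordinates outside $I$. As $\lambda=o(K)$, we obtain
$$\|\mu_\theta-\mu_0\|_\lambda=O\Big(\sqrt V\,\big[(\lambda/K_0)^{r/2}+\alpha\sqrt{\lambda/K}\big]\Big)=O\Big(\sqrt V\,\big[n^{-1}+n^{-(1+\delta)/2}\big]\Big).$$
The constants do not depend on $\varphi$. For large $n$, Markov's inequality gives $|\mu_\theta-\mu_0|\le\sqrt{V/(2n)}$ with probability at least $1-e^{-\lambda}$.

On this event, let $z=|\mu_\theta-\mu_0|$. Since $V\le\mu_\theta(1-\mu_\theta)+z$, we get $z^2\le\max\{\mu_\theta(1-\mu_\theta),z\}/n$. Hence $z$ is within the tolerance of $\mathrm{VSTAT}(n)$. ∎

## C Proof of Proposition 6.2

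We use $\|g-\eta\|_2^2$ as a potential, as in multicalibration (Hébert-Johnson et al., 2018). Start from $g=0$ and apply the following two updates until neither applies.

*Raising.* For $j\in[N]$ and a power of two $\lambda\in[n^{-1/2},1]$, let
$$S=\{h_j-g\ge\lambda\},\qquad\pi=\mathbb P(S),\qquad\mu=\mathbb E[(Y-g)1_S].$$
The queries $1_S$ and $1_S(1+y-g)/2$ have means at most $\pi$. They give estimates $\hat\pi$ and $\hat\mu$ with errors at most $z$ and $3z$, where $z=\max\{1/n,\sqrt{\pi/n}\}$. If
$$\lambda^2\hat\pi\ge800/n\quad\text{and}\quad\hat\mu\ge\tfrac34\lambda\hat\pi,\tag{10}$$
replace $g$ by $g+(\lambda/2)1_S$, which still takes values in $[0,1]$.

Since $\hat\pi\le2\max\{\pi,1/n\}$, the first condition in (10) implies $\lambda^2\pi\ge400/n$, and hence $z\le\lambda\pi/20$. The second then implies $\mu\ge\lambda\pi/2$. The potential drops by $\lambda\mu-\lambda^2\pi/4\ge100/n$.

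*Lowering.* One query estimates $\mathbb E[g-Y]$ to within $2n^{-1/2}$. If the estimate is at least $3n^{-1/2}$, replace $g$ by $(g-n^{-1/2})_+$. The potential drops by at least $1/n$.

The potential starts at most at $1$, so there are at most $n$ updates. Each search for an update takes $O(N\log n)$ queries.

At termination, $\mathbb E[g-\eta]\le5n^{-1/2}$. For $j\in J$ we have $\mu\ge\lambda\pi$, so the first condition in (10) implies the second. The first must therefore fail, which gives $\lambda^2\pi\le900/n$. Rounding $\lambda$ down to a power of two and taking a union bound,
$$\mathbb P(h_J-g\ge\lambda)\le\frac{3600|J|}{n\lambda^2}\qquad\text{for all }\lambda\ge2n^{-1/2}.$$
Integrating, with the trivial bound below $60\sqrt{|J|/n}$, gives $\mathbb E(h_J-g)_+\le120\sqrt{|J|/n}$. The proposition now follows from (7). ∎
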